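# Passive Tomography of Random Atmospheres through a Small Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Passive remote sensing seeks the optical coefficients of an atmosphere from one uncontrolled source, the sun, and a spatially small detector. In general this is impossible: the height of a horizontal layer has no effect on the data. We show that small-scale fluctuations of the medium remove the ambiguity.

We consider stationary transport in a three-dimensional slab, with all orders of scattering and a positive real-analytic phase function. The absorption and scattering coefficients are nondegenerate functions of two independent Gaussian fields of roughness exponent $H\in(0,1/2)$, a range that includes the Kolmogorov value $1/3$. With probability one, the diffuse radiance on an arbitrarily small window determines the extinction coefficient in the whole slab. Uniqueness holds among all atmospheres of the same regularity class, random or not. It requires no knowledge of the phase function, the illumination, the ground albedo or the statistics of the medium. When the illumination and the ground albedo are known, absorption and scattering are determined separately. As a consequence, the posterior distribution of an absorbing plume and its unknown background is consistent for almost every draw from such a prior.

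**Keywords:** linear transport; passive remote sensing; single measurement; partial data; random media; Bayesian consistency

## 1 Introduction

Bayesian inversion of atmospheric radiances with a full transport model is computationally feasible. Bal, Langmore and Marzouk [3] sample the posterior distribution of five parameters, describing an absorbing plume and its background, from sunlight received by one small detector. Some parameters are well recovered, but the height of the plume is not. Reconstructions of three-dimensional coefficient fields from scattered sunlight have since been developed [15, 17]. These computations raise a question that they cannot settle. If the noise is removed and the finite parameterization is abandoned, does the light entering a small detector determine the atmosphere?

The standard uniqueness theorems for stationary transport [4, 2] assume that the source can be varied at will. So does the theorem of Chung [5], in which sources and detectors are confined to a small boundary patch. The single-measurement theorem of [16] concerns the time-dependent equation, and [13] treats a truncated model with sources along a segment. Stefanov and Uhlmann [19] recover an internal source from one stationary measurement, with generic but known coefficients. Our problem is closest in structure to the joint identification of attenuation and source in emission tomography. There, Stefanov [18] obtained local results and radial counterexamples, and Holman and Richardson [12] used singularities to recover piecewise constant attenuations. We know of no earlier global uniqueness theorem for absorption and scattering from one solar illumination and a small detector.

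No such theorem can hold for every atmosphere, since a horizontally uniform medium can be stretched vertically without changing the data (Remark 2.1). We prove that it holds for *textured* atmospheres (Theorem 2.2). These are media whose absorption and scattering both fluctuate at every point, with an exponent $H<1/2$, and without being locally proportional. Draws from Matérn-type priors of smoothness $H$ are textured with probability one, and they remain so when a plume is added (Theorem 2.1). Exponents in this range have been measured in clouds [6]. Random roughness is also used in [14], where a statistical parameter is recovered from one realization of a potential. Here we recover the realization itself.

The mechanism is parallax. A small fluctuation at a point $x$ is seen from a two-dimensional family of directions. Its contrast is proportional to the transmission from $x$ to the window. A second atmosphere with the same data must reproduce this contrast in all of these directions. It could try to imitate a scattering fluctuation by an absorbing one. But the contrast of an absorber carries the texture of everything behind it, and a second use of parallax rules this out. We deduce that the ratio of the two transmissions is an analytic function of direction. It equals one on the window, and an elliptic system of the kind studied in [1] carries this value through the slab. Such systems were used with partial data for the linear source problem in [8].

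The result concerns exact data in three dimensions, and no stability estimate is claimed. It does not cover the planar model of [3], or clouds whose single-scattering albedo is constant.

Section 2 presents the model and the main theorems. Section 3 contains the uniqueness argument, and Section 4 applies it to Bayesian inversion. Supporting results are proved in the appendices.

## 2 Transport in a Rough Atmosphere

This section defines the admissible media and the texture condition, and states the uniqueness theorem.

### 2.1 Basic setup

Let $R=\mathbb R^2\times(0,1)$, with points $x=(x',z)$. The ground is $\{z=0\}$. Fix $H\in(0,1/2)$. For a horizontal vector $h$, put $\delta_hg=g(\cdot+h)-g$. Let $\|\cdot\|_\varrho$ be the $L^2$ norm with weight $\varrho=(1+|x'|)^{-3}$. We denote by $\mathcal B$ the algebra of Borel functions on $R$ for which

$$
\|g\|_{\mathcal B}:=\sup|g|+\sup_{0<|h|\le1}|h|^{-H}\|\delta_hg\|_\varrho<\infty .
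$$

Sunlight enters the top with intensity $I_0>0$ in a downward direction $v_0$. The direct beam $I$ and the diffuse radiance $u$ satisfy

$$
\begin{aligned}
&v_0\cdot\nabla I+\sigma I=0,\qquad v\cdot\nabla u+\sigma u=\sigma_sJ,\\
&J(x,v):=\int_{\mathbb S^2}p(v\cdot v')\,u(x,v')\,dv'+p(v\cdot v_0)\,I(x),
\end{aligned}\tag{1}
$$

where $\sigma=\sigma_a+\sigma_s$ is the extinction. At the top, $I=I_0$, and $u=S(v)$ for $v_3<0$. The ground is Lambertian:

$$
u(x',0,v)=\frac{A(x')}{\pi}\Big(\int_{v_3'<0}|v'_3|\,u(x',0,v')\,dv'+|v_{0,3}|\,I(x',0)\Big),\qquad v_3>0. \tag{2}
$$

**Assumptions 2.1.** An atmosphere is *admissible* if the following hold.

(a) $\sigma_a,\sigma_s\in\mathcal B$, $\inf\sigma_a>0$ and $\sigma_s\ge0$.

(b) $\sigma_s$ is continuous, and the discontinuities of $\sigma_a$ meet each non-horizontal line in a set of length zero.

(c) The phase function $p$ is positive and real-analytic on $[-1,1]$, and $\int p(v\cdot v')\,dv'=1$.

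(d) The skylight $S\ge0$ and the ground albedo $A\ge0$ are Lipschitz, and $\sup A<1$.

Isotropic, Rayleigh and Henyey–Greenstein scattering satisfy (c). Ball-shaped plumes are allowed, and so is $S=0$. There is no smallness condition on the optical thickness.

**Lemma 2.1.** *An admissible atmosphere has a unique bounded radiance $u$. It is nonnegative and continuous on $\overline R\times\{v_3\neq0\}$. The functions $I$ and $J$ are bounded, positive and continuous, and $I\in\mathcal B$. For bounded $\phi$, the moment $u_\phi=\int u\phi\,dv$ satisfies $\|u_\phi\|_{\mathcal B}\le C\sup|\phi|$, and*

$$
|h|^{-H}\delta_hu_\phi\to0\quad\text{in }L^2_{loc}(R)\text{ as }h\to0. \tag{3}
$$

The proof is in Appendix A.

### 2.2 Textured atmospheres

Turning a line of sight about its point at height $Z$ displaces its other points in proportion to $z-Z$. Given $Z\in[0,1]$ and a horizontal unit vector $e$, we therefore define

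$$
g^\varepsilon(x):=\varepsilon^{-H}\big[g(x+\varepsilon(z-Z)e)-g(x)\big],\qquad x\in R, \tag{4}
$$

and extend $g^\varepsilon$ by zero. For $g\in\mathcal B$ these functions are bounded in $L^2_{loc}(\mathbb R^3)$; see (15).

We describe their oscillations by semiclassical measures [9, 10], and we use the following standard fact. Let $\varepsilon_n\to0$, and let $(g_n^1,\dots,g_n^N)$ be bounded in $L^2_{loc}(\mathbb R^3)$. Along a subsequence there is a nonnegative Hermitian matrix $\mu$ of Radon measures on $\mathbb R^3\times\mathbb R^3$ such that

$$
\big\langle b(-i\varepsilon_n\nabla)(a_1g_n^i),\,a_2g_n^j\big\rangle\to\int a_1(x)a_2(x)b(\xi)\,d\mu^{ij} \tag{5}
$$

for all real $a_1,a_2\in C_c(\mathbb R^3)$ and all continuous $b$ vanishing at infinity. By the *density* $M(x,\xi)$ we mean the density of the absolutely continuous part of $\mu$. It plays the role of a local cross-spectrum.

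**Definition 2.1.** An admissible atmosphere is *textured* if the following holds for each rational $Z\in[0,1]$ and each $e\in\{\pm e_1,\pm e_2\}$. Along some sequence $\varepsilon\to0$, the pair $(\sigma^\varepsilon,\sigma_s^\varepsilon)$ has a semiclassical measure whose $2\times2$ density is invertible almost everywhere in $R\times\mathbb R^3$.

This is a deterministic property, and it is typical for the following random model. Let $\zeta=(\zeta_1,\zeta_2)$ consist of independent, centered, stationary Gaussian fields on $\mathbb R^3$. Assume that their covariances are $C^1$ away from the origin and satisfy

$$
C_j(0)-C_j(x)\sim c_j|x|^{2H}\ \ (x\to0),\quad c_j>0,\qquad |\nabla C_j(x)|\le C|x|^{2H-1}. \tag{6}
$$

Matérn fields of smoothness $H$ are an example. We take continuous versions and set

$$
\sigma_a(x)=\Lambda_a(x,\zeta(x))+\sigma_{pl}(x),\qquad \sigma_s(x)=\Lambda_s(x,\zeta(x)). \tag{7}
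$$

The *link* $\Lambda:\overline R\times\mathbb R^2\to(0,\infty)^2$ is bounded and $C^1$ with bounded derivatives. We require that $\inf\Lambda_a>0$ and that $\partial_\zeta\Lambda$ be everywhere invertible. The *plume* $\sigma_{pl}\ge0$ is a bounded Lipschitz function plus a finite linear combination of indicators of balls.

**Theorem 2.1.** *For almost every $\zeta$, and simultaneously for all links and plumes, the coefficients (7) satisfy Assumptions 2.1(a), (b) and the condition of Definition 2.1.*

The proof is in Appendix B.

### 2.3 The uniqueness theorem

A *window* is an open disk $W$, of any positive radius, in the ground or in the top of the slab. The measurement $F$ is the restriction of $u$ to points of $W$ and to directions leaving $R$. The direct beam is not measured. Quantities belonging to a second atmosphere carry a tilde.

**Theorem 2.2.** *Consider two admissible atmospheres with the same exponent $H$, the first of which is textured. Their phase functions, suns, skylights and ground albedos may differ. If $F=\tilde F$ on one window, then*

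$$
\sigma=\tilde\sigma\ \text{ a.e. in }R,\qquad \sigma_sJ=\tilde\sigma_s\tilde J\ \text{ in }R\times\mathbb S^2 .
$$

*If the two atmospheres also share $I_0$, $v_0$, $S$ and $A$, then $\sigma_a=\tilde\sigma_a$ and $\sigma_s=\tilde\sigma_s$ a.e. in $R$.*

**Remark 2.1.** The texture hypothesis cannot simply be dropped. Suppose that the coefficients are continuous functions of $z$ alone and that $A$ is constant. Let $\phi$ be a smooth increasing diffeomorphism of $[0,1]$. The coefficients $\phi'\,\sigma_a\circ\phi$ and $\phi'\,\sigma_s\circ\phi$ produce the radiance $u(\phi(z),v)$. The data then agree on all of $\partial R$. This is the classical reduction of a layered medium to optical depth.

## 3 Parallax Analysis of the Measurements

This section proves Theorem 2.2. We compare the data on neighboring lines of sight, extract two algebraic identities, and continue them analytically in the direction variable.

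### 3.1 Lines of sight

After reflecting $z\mapsto1-z$ if necessary, the window lies in $\{z=0\}$. On the far face $\{z=1\}$, the incoming radiance is then either a Lipschitz function of $v$ alone or a continuous function of $x'$ alone.

A line $L=(y,\theta)\in\mathbb R^2\times\mathbb R^2$ consists of the points $x_L(z)=(y+z\theta,z)$. Photons travel along it toward $\{z=0\}$ in the direction $v_\theta=-(\theta,1)/\langle\theta\rangle$, where $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$. We identify functions of $(L,z)$ with functions of $(x,\theta)$. The *visible* slopes at $x\in R$ form the disk

$$
\Theta_x=\{\theta:\ x'-z\theta\in W\}.
$$

Define

$$
\begin{aligned}
T&=\exp\Big(-\langle\theta\rangle\int_0^z\sigma(x_L(t))\,dt\Big),& E&=T\,J(x,v_\theta),\\
G&=T\,u(x,v_\theta),& Q&=\langle\theta\rangle\int_0^z(\sigma_sE)(L,t)\,dt .
\end{aligned}
$$

Thus $T$ is the transmission to the window, and $E>0$. Integrating (1) along $L$ gives

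$$
F(L)=Q(L,z)+G(L,z),\qquad 0\le z\le1. \tag{8}
$$

The term $Q$ is the light last scattered in front of $x_L(z)$, and $G$ is the light arriving from behind it.

Fix $Z$ and $e$ as in Definition 2.1. The line $L_\varepsilon=(y-\varepsilon Ze,\theta+\varepsilon e)$ meets $L$ at height $Z$. For a function $Y$ of the line, put

$$
\Delta_\varepsilon Y(L)=\varepsilon^{-H-1/2}\,[Y(L_\varepsilon)-Y(L)].
$$

The extra half power reflects the smoothing effect of integration along lines.

### 3.2 Symbols of increments

Let $\mathbf g=(\sigma,\sigma_s,\tilde\sigma,\tilde\sigma_s,I,\tilde I)$. Pass to a subsequence of the sequence in Definition 2.1 along which $\mathbf g^\varepsilon$ has a semiclassical measure $\mu$, with $6\times6$ density $M$. All limits below are taken along this subsequence. The upper left $2\times2$ block of $M$ is invertible a.e. in $R\times\mathbb R^3$.

Let $\mathcal I\subset(0,1)$ be an open interval. We say that $g\in\mathcal B$ has *differential* $\dot g$ over $\mathcal I$ if $\dot g$ is a bounded continuous $\mathbb R^6$-valued function and

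$$
g^\varepsilon-\dot g\cdot\mathbf g^\varepsilon\to0\quad\text{in }L^2_{loc}(\mathbb R^2\times\mathcal I).
$$

A *weight* on an open set $\mathcal O$ of lines is a continuous map $\Phi:\mathcal O\to H^1(0,1)$. For compact $K\subset\mathcal O$, let $\|\Phi\|_K=\sup_{L\in K}\|\Phi(L,\cdot)\|_{H^1}$. Set

$$
\mathcal X_\varepsilon(\Phi,g)(L)=\varepsilon^{-1/2}\int_0^1\Phi(L,z)\,g^\varepsilon(x_L(z))\,dz .
$$

A sequence $Y_\varepsilon$ of functions on $\mathcal O$ *has symbol* $\mathbf a$ over $\mathcal I$ if

$$
Y_\varepsilon=\sum_k\mathcal X_\varepsilon(\Phi_k,g_k)+o(1)\ \text{ in }L^2_{loc}(\mathcal O),\qquad \mathbf a=\sum_k\Phi_k\,\dot g_k, \tag{9}
$$

where $\sum_k\|\Phi_k\|_K(\|g_k\|_{\mathcal B}+\sup|\dot g_k|)<\infty$ for each compact $K$. Such sequences may be added, and multiplied by continuous functions of $L$. Their symbols transform in the same way.

For $\xi=(\eta,\xi_3)$ with $\eta\ne0$, let $\ell_\xi=\{\theta:\eta\cdot\theta+\xi_3=0\}$. This is the straight line of slopes for which $v_\theta\perp\xi$.

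**Lemma 3.1.**

*(i) $\|\mathcal X_\varepsilon(\Phi,g)\|_{L^2(K)}\le C_K\|\Phi\|_K\|g\|_{\mathcal B}$ for $0<\varepsilon\le1$.*

*(ii) The last two rows and columns of $M$ vanish a.e. in $R\times\mathbb R^3$.*

*(iii) Suppose that $Y_\varepsilon$ has symbol $\mathbf a$ over $\mathcal I$ and depends only on the far endpoint $y+\theta$. Then, for a.e. $(x,\xi)$ with $z\in\mathcal I$,*

$$
M(x,\xi)\,\mathbf a(x,\theta)=0\quad\text{for all }\theta\in\ell_\xi\text{ with }(x'-z\theta,\theta)\in\mathcal O .
$$

See Appendix A for the proof. Part (iii) applies in particular to $Y_\varepsilon=0$. We next compute the symbols that arise in transport.

**Lemma 3.2.**

*(i) There are functions $r_\varepsilon$, equal to zero when $Z=1$, such that $\Delta_\varepsilon F-T(L,1)\,r_\varepsilon(y+\theta)$ has symbol*

$$
\langle\theta\rangle\,(-G,\ E,\ 0,\ 0,\ *,\ 0)
$$

*over $(0,1)$. Here $*$ is a continuous function.*

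*(ii) If $0<Z<1$, then $\Delta_\varepsilon[E(\cdot,Z)]$ and $\Delta_\varepsilon[Q(\cdot,Z)]$ have symbol $0$ over $(Z,1)$.*

*The corresponding statements hold for the second atmosphere.*

*Proof.* Let $f$ be $\sigma_sJ$ or $0$. Let $U(L,\cdot)$ solve $-\partial_zU+\langle\theta\rangle\sigma U=\langle\theta\rangle f$ on $[0,z_1]$, with a terminal value that is continuous in $L$. By Assumption 2.1(b), the map $L\mapsto\sigma\circ x_L$ is continuous into $L^2(0,1)$. Hence $T$ is a weight, and so is $U$ when extended as a constant beyond $z_1$.

Subtract the equations on $L$ and $L_\varepsilon$, and use the integrating factor $T$. Since $f$ is Lipschitz in $v$, we obtain

$$
\begin{aligned}
\Delta_\varepsilon[U(\cdot,0)]={}&T(L,z_1)\,\Delta_\varepsilon[U(\cdot,z_1)]\\
&+\varepsilon^{-1/2}\int_0^{z_1}\langle\theta\rangle T\,\big[f(\cdot,v_\theta)^\varepsilon-U(L_\varepsilon,z)\,\sigma^\varepsilon\big]\,dz+O(\varepsilon^{1/2-H}),
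\end{aligned}\tag{10}
$$

locally uniformly in $L$. By Lemma 3.1(i), replacing $U(L_\varepsilon,z)$ by $U(L,z)$ causes an error that is $o(1)$ in $L^2_{loc}$.

Expand $J=\sum_kJ_k(x)Y_k(v)$ in real spherical harmonics. The Funk–Hecke formula gives $J_k=p_k\,(u_{Y_k}+Y_k(v_0)I)$, where $p_k$ decays faster than any power of $k$. By (3) and (15), $u_{Y_k}$ has differential $0$. The product rule for increments and the continuity of $J_k$ then give

$$
(\sigma_sJ_k)^\varepsilon=J_k\,\sigma_s^\varepsilon+\sigma_sp_kY_k(v_0)\,I^\varepsilon+o(1)\quad\text{in }L^2_{loc}(R).
$$

The integral in (10) therefore has the form (9), with the functions $1_{z<z_1}\sigma_sJ_k$ and $1_{z<z_1}\sigma$ as the $g_k$.

For (i), take $z_1=1$ and $U=u$. If the far face carries skylight, then $\Delta_\varepsilon[U(\cdot,1)]=O(\varepsilon^{1/2-H})$. Otherwise this increment is a function of $y+\theta$, and it vanishes when $Z=1$.

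For (ii), take $z_1=Z$. The choice $f=0$, $U(\cdot,Z)=J$ gives $U(\cdot,0)=E(\cdot,Z)$. The choice $f=\sigma_sJ$, $U(\cdot,Z)=0$ gives $U(\cdot,0)=Q(\cdot,Z)$. The two lines meet at height $Z$, so the terminal increment is $O(\varepsilon^{1/2-H})$ in both cases. All the $g_k$ vanish for $z>Z$. ∎

### 3.3 Matching of contrasts

**Theorem 3.1.** *Under the hypotheses of Theorem 2.2, there are continuous functions $m>0$ and $n$ on $R$ such that*

$$
E=m(x)\,\tilde E,\qquad G-\tilde G=n(x)\,\tilde E,\qquad x\in R,\ \theta\in\Theta_x . \tag{11}
$$

*Proof.* Let $Y$ denote either $E$ or $G-\tilde G$. We must show that $Y/\tilde E$ does not depend on $\theta$.

*Step 1: pivoting at the far face.* Take $Z=1$, $e=e_1$ and $\mathcal O=W\times\mathbb R^2$. By Lemma 3.2(i), the zero sequence $\Delta_\varepsilon(F-\tilde F)$ has symbol

$$
\langle\theta\rangle(-G,\ E,\ \tilde G,\ -\tilde E,\ *,\ *).
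$$

Apply Lemma 3.1(ii), (iii), and invert the upper left block of $M$. For a.e. $(x,\xi)$, we find that on the chord $\ell_\xi\cap\Theta_x$ both $E$ and $G$ are linear combinations of $\tilde E$ and $\tilde G$. The coefficients depend only on $(x,\xi)$. By continuity,

$$
\det\big[\,Y(x,\theta_i)\quad\tilde E(x,\theta_i)\quad\tilde G(x,\theta_i)\,\big]_{i=1,2,3}=0 \tag{12}
$$

for every $x\in R$ and all collinear $\theta_1,\theta_2,\theta_3\in\Theta_x$.

*Step 2: pivoting at an interior point.* Suppose that $Y/\tilde E$ is not constant on some $\Theta_{x_0}$. It then takes different values at two slopes $\theta_1,\theta_2$ whose difference is parallel to some $e\in\{e_1,e_2\}$. This is an open condition on $x_0$, so we may assume that $x_0$ has rational height $Z$. We now use this pair $(Z,e)$, with its own subsequence and density $M$.

Let $\mathcal O$ be a small neighborhood of the line through $x_0$ with slope $\theta_1$. For $L\in\mathcal O$, write $x=x_L(Z)$ and $\theta=\theta_1+se+te^\perp$. Apply (12) to the slopes $\theta_1+te^\perp$, $\theta_2+te^\perp$ and $\theta$. The minor formed from $Y$ and $\tilde E$ at the first two slopes is nonzero. Cramer's rule gives

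$$
\tilde G(L,Z)=c_1Y(L,Z)+c_2\tilde E(L,Z),
$$

where $c_1,c_2$ are continuous functions of $(x,t)$. In particular, they take the same values on $L$ and $L_\varepsilon$.

By (8) and $F=\tilde F$, we have $G-\tilde G=\tilde Q-Q$. So $Y$ is either $E$ or $\tilde Q-Q$, and

$$
F=\big(\tilde Q+c_1Y+c_2\tilde E\big)\big|_{z=Z}\quad\text{on }\mathcal O .
$$

Lemma 3.2(ii) now shows that $\Delta_\varepsilon F$ has symbol $0$ over $(Z,1)$.

Compare this with Lemma 3.2(i) and divide by $T(L,1)$. The sequence $-r_\varepsilon(y+\theta)$ has symbol

$$
\langle\theta\rangle\,T(L,1)^{-1}(-G,\ E,\ 0,\ 0,\ *,\ 0)
$$

over $(Z,1)$. The pairs $(x,\xi)$ with $z>Z$ for which some $\theta\in\ell_\xi$ gives a line in $\mathcal O$ form a nonempty open set. By Lemma 3.1(ii), (iii) and the texture hypothesis, $E$ must vanish somewhere. This contradicts $E>0$. ∎

### 3.4 Continuation from the window

Call a function $\psi(x,v)$ *analytic in direction* if $\psi(x,\cdot)$ extends holomorphically to a fixed neighborhood of $\mathbb S^2$ in $\{v\in\mathbb C^3:v\cdot v=1\}$, with bounds that are locally uniform in $x$.

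**Lemma 3.3.** *Let $\Omega\subset\mathbb R^3$ be open and connected, and let $q\in L^\infty(\Omega)$. Let $\psi$ be real, continuous and analytic in direction. Suppose that $v\cdot\nabla\psi(\cdot,v)=q$ in distributions for each $v\in\mathbb S^2$. If $\psi$ vanishes for all $x$ in a nonempty open set, then $\psi=0$ and $q=0$.*

The proof, in Appendix A, uses the Cauchy kernel of [1].

*Proof of Theorem 2.2.* **Extinction.** Put $\psi=\log(m\tilde J/J)$ on $R\times\mathbb S^2$. By (11),

$$
\psi(x,v_\theta)=\log(T/\tilde T),\qquad\theta\in\Theta_x. \tag{13}
$$

Let $v_x$ point from $x$ to the center of $W$. The function $J(x,\cdot)$ is a positive mixture of the functions $p(v\cdot v')$. Hence, for $v$ in a fixed complex neighborhood of $\mathbb S^2$, the ratio $J(x,v)/J(x,v_x)$ lies in a fixed compact subset of the open right half-plane. The same holds for $\tilde J$. By (13), $\psi(x,v_x)$ is bounded on bounded sets. So $\psi$ is analytic in direction, with uniform bounds on bounded subsets of $R$.

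Set $q=\sigma-\tilde\sigma$. Equation (13) gives $v\cdot\nabla\psi=q$ in the visible directions. Thus, for a test function $\chi$ with sufficiently small support, the analytic function

$$
v\mapsto\int\big(\psi(x,v)\,v\cdot\nabla\chi+q\chi\big)\,dx
$$

vanishes on an open subset of $\mathbb S^2$. It therefore vanishes identically, and $v\cdot\nabla\psi=q$ in $R$ for every $v$.

As $x$ tends to a point of $W$, each direction with $v_3<0$ eventually becomes visible, and $\psi(x,v)\to0$ by (13). Montel's theorem then gives $\psi(x,\cdot)\to0$ uniformly on $\mathbb S^2$. Extend $\psi$ and $q$ by zero to the connected open set

$$
\Omega=R\cup\big(W\times(-1,0]\big).
$$

The extension of $\psi$ is continuous, so the equation holds across $W$. Lemma 3.3 gives $\psi=0$ and $\sigma=\tilde\sigma$ a.e.

**Scattered light.** We now have $J=m\tilde J$ in all directions. Put $w=n\tilde J$ and $\varphi=m\sigma_s-\tilde\sigma_s$. In the visible directions $T=\tilde T$, so (11) gives $w=u-\tilde u$. Consequently

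$$
v\cdot\nabla w+\sigma w=\varphi\tilde J \tag{14}
$$

in those directions. The analytic continuation used above extends (14) to every $v$.

Write $w_\pm=w(\cdot,\pm v)$ and $\tilde J_\pm=\tilde J(\cdot,\pm v)$. Applying (14) to $v$ and to $-v$ gives

$$
v\cdot\nabla(w_+w_-)=\varphi\,(\tilde J_+w_--\tilde J_-w_+)=0 .
$$

Hence the continuous function $w_+w_-=n^2\tilde J_+\tilde J_-$ is constant on lines with direction $v$.

Along a visible line, $w_+=u-\tilde u$ tends to zero at the window. Also $|w_-|\le(\max\tilde p/\min\tilde p)\,|w_+|$. The constant is therefore zero. Every point of $R$ lies on a visible line, so $n=0$. By (14), $\varphi=0$, which says that $\sigma_sJ=\tilde\sigma_s\tilde J$.

**Separation of the coefficients.** Return to the original orientation, and assume that $I_0,v_0,S,A$ are shared. Then $I=\tilde I$ and $(v\cdot\nabla+\sigma)(u-\tilde u)=0$. The boundary condition at the top gives $u=\tilde u$ in downward directions. Condition (2) then gives the same in upward directions.

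Integrate $\sigma_sJ=\tilde\sigma_s\tilde J$ over $v$. Since both phase functions are normalized,

$$
(\sigma_s-\tilde\sigma_s)\Big(I+\int u\,dv\Big)=0 .
$$

The second factor is positive. Thus $\sigma_s=\tilde\sigma_s$, and $\sigma_a=\tilde\sigma_a$ a.e. ∎

## 4 Application to Bayesian Inversion

We now consider a three-dimensional, nonparametric version of the plume problem of [3]. Let $\lambda$ be a bounded $C^1$ function with $\inf\lambda>0$ and a bounded positive derivative. Set

$$
\sigma_a=e^{-cz}\lambda(\zeta_1)+\alpha\,1_{\{|x-x_p|\le\rho\}},\qquad\sigma_s=e^{-cz}\lambda(\zeta_2).
$$

The field $\zeta$ has the Gaussian prior (6). The parameters $(\alpha,x_p,\rho,c)$ have any prior under which $\alpha,\rho>0$ and the ball lies in $R$. The phase function is Henyey–Greenstein, with any prior on its asymmetry parameter in $(-1,1)$. The quantities $I_0,v_0,S,A$ are known.

The data $d_k=(y_k,v_k,F(y_k,v_k)+N_k)$ are collected at independent, uniformly distributed points of $W$ and outgoing directions. The errors $N_k$ are independent centered Gaussians of fixed variance. The quantity of interest is

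$$
P=(\sigma_a,\sigma_s,\alpha,x_p,\rho)\in L^2_\varrho\times L^2_\varrho\times\mathbb R^5 .
$$

**Theorem 4.1.** *For every window and for prior-almost every value of the unknowns, the posterior law of $P$ given $d_1,\dots,d_k$ converges weakly to the point mass at the true value, almost surely as $k\to\infty$.*

*Proof.* We follow Doob's argument [7]. The unknowns range over a Polish space. The maps to $P$ and to $F\in L^2$ are Borel, the latter as a limit of the iterates used in Lemma 2.1. By Theorem 2.1, there is a Borel set $\Omega_0$ of full prior mass on which the atmosphere is textured.

On $\Omega_0$, Theorem 2.2 shows that $F$ determines $(\sigma_a,\sigma_s)$. The jump of $\sigma_a$ then determines $(\alpha,x_p,\rho)$. For any Borel set $B$, the images under $F$ of $\Omega_0\cap\{P\in B\}$ and $\Omega_0\cap\{P\notin B\}$ are therefore disjoint analytic sets. By Lusin's separation theorem, a Borel set separates them.

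The law of large numbers recovers each coefficient of $F$ in a fixed orthonormal basis from the full data sequence. Hence $\{P\in B\}$ agrees almost surely with an event determined by the data. Martingale convergence gives

$$
\mathbb P[P\in B\mid d_1,\dots,d_k]\to1_B(P)\quad\text{a.s.}
$$

It remains to let $B$ run over a countable base of open sets. ∎

## 5 Conclusions and Outlook

One solar illumination and an arbitrarily small window determine a textured atmosphere within the admissible class, however optically thick it is. The vertical ambiguity of layered media disappears once absorption and scattering fluctuate at small scales. Under the priors of Section 4, this gives consistent inference for the plume and for the entire background.

Several questions remain. The proof uses arbitrarily fine scales and analytic continuation, so it provides no rate of posterior contraction. Smoother fields, with $H\ge1/2$, would require higher differences. For clouds of constant single-scattering albedo the density in Definition 2.1 has rank at most one, and Step 1 of Theorem 3.1 supplies only one of the two relations that we use.

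## A Proofs

*Proof of Lemma 2.1.* The beam $I$ equals $I_0\exp(-\int\sigma)$, with the integral taken along the solar ray. It is positive, and it is continuous by Assumption 2.1(b).

Integration along characteristics turns (1), (2) into a fixed-point equation for $u$. Its linear part has supremum norm at most $\max(\sup A,\sup\sigma_s/\sigma)<1$. It preserves nonnegativity and, by dominated convergence, continuity on $\overline R\times\{v_3\ne0\}$. This gives existence, uniqueness and the stated properties of $J$.

Let $|h|\le1$. The increment $|\delta_hI|$ is at most $I_0$ times the integral of $|\delta_h\sigma|$ along the solar ray. Its weighted $L^2$ norm on each horizontal plane is therefore $O(|h|^H)$.

Let $\mathcal P$ be the integral operator with kernel $p(v\cdot v')$. It is a contraction on $L^2(\mathbb S^2)$. The function $w=\delta_hu$ satisfies

$$
v\cdot\nabla w+\sigma w=\sigma_s\mathcal Pw+f_h,\qquad\|f_h\|_\varrho\le C|h|^H .
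$$

Use the equivalent weight $\varrho_N=(N+|x'|)^{-3}$, for which $|\nabla\varrho_N|\le3\varrho_N/N$. Write $\|\cdot\|$ for its volume norm. Write $\|\cdot\|_+$ and $\|\cdot\|_-$ for the outgoing and incoming trace norms with weight $|v_3|\varrho_N$. The Cauchy–Schwarz inequality in (2) gives

$$
\|w\|_-\le(\sup A)\|w\|_++C|h|^H .
$$

Multiplying the equation by $w\varrho_N$ and integrating gives

$$
\tfrac12\|w\|_+^2-\tfrac12\|w\|_-^2+\Big(\inf\sigma_a-\frac3{2N}\Big)\|w\|^2\le\|f_h\|\,\|w\| .
$$

For a fixed large $N$, we conclude that $\|w\|+\|v\cdot\nabla w\|\le C|h|^H$. This proves the bound on $\|u_\phi\|_{\mathcal B}$.

The velocity averaging lemma [11] states that, for bounded $\phi$,

$$
\Big\|\int w\phi\,dv\Big\|_{H^{1/2}(\mathbb R^3)}\le C_\phi\big(\|w\|_{L^2}+\|v\cdot\nabla w\|_{L^2}\big).
$$

Applied after a cutoff, it shows that $|h|^{-H}\delta_hu_\phi$ is relatively compact in $L^2_{loc}(R)$. The pairing of this family with any test function is $O(|h|^{1-H})$. Every limit point is therefore zero, which proves (3). ∎

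*Estimates for increments.* Let $\mathcal F$ be the Fourier transform in $x'$, and let $g\in L^2(R)$. Averaging $|e^{ih\cdot\eta}-1|^2$ over $|h|\le\varepsilon$ gives

$$
\varepsilon^{2H}\|g^\varepsilon\|_{L^2}^2\le C\iint\min(1,\varepsilon|\eta|)^2\,|\mathcal Fg|^2\,d\eta\,dz\le C\sup_{|h|\le\varepsilon}\|\delta_hg\|_{L^2}^2 . \tag{15}
$$

Now let $g\in\mathcal B$ and $a\in C_c^\infty(\mathbb R^3)$. We have $ag^\varepsilon=(ag)^\varepsilon+O(\varepsilon^{1-H})$ uniformly, so (15) can be applied locally.

For $N\ge1$, (15) bounds the energy of $ag$ in $\{|\eta|\ge N\}$ by $CN^{-2H}\|g\|^2_{\mathcal B}$. Since $H<1/2$, a dyadic summation gives

$$
\iint_{|\eta|\le N}|\eta|\,|\mathcal F(ag)|^2\le CN^{1-2H}\|g\|_{\mathcal B}^2 .
$$

We also have $|\mathcal F(ag)^\varepsilon|\le\varepsilon^{1-H}|\eta|\,|\mathcal F(ag)|$. It follows that, for $\varepsilon\le\delta\le1$,

$$
\iint_{\varepsilon|\eta|\le\delta}\frac{|\mathcal F(ag)^\varepsilon|^2}{\varepsilon|\eta|}\le C\delta^{1-2H}\|g\|_{\mathcal B}^2,\qquad
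\iint\frac{|\mathcal F(ag)^\varepsilon|^2}{\varepsilon|\eta|}\le C\|g\|_{\mathcal B}^2 . \tag{16}
$$

*Proof of Lemma 3.1.* Write $X\phi(L)=\int_0^1\phi(x_L(z))\,dz$, where $\phi$ is bounded and compactly supported in $\overline R$. The Fourier transform of $X\phi$ in $y$ is $\hat\phi(\eta,-\eta\cdot\theta)$. For $\beta\in C_c(\mathbb R^2)$ and real $\phi_1,\phi_2$, Plancherel's theorem gives

$$
\iint\beta(\theta)\,X\phi_1\,X\phi_2\,dy\,d\theta=2\pi\big\langle b_\beta(-i\nabla)\phi_1,\phi_2\big\rangle,\qquad b_\beta(\xi)=\frac1{|\eta|}\int_{\ell_\xi}\beta\,ds . \tag{17}
$$

The multiplier $b_\beta$ is homogeneous of degree $-1$ and continuous away from the origin. It is bounded by $C/|\eta|$ and supported in a cone $|\xi_3|\le C|\eta|$.

(i) Let $\mathcal G(L,t)=\varepsilon^{-1/2}\int_0^tg^\varepsilon(x_L(z))\,dz$. Apply (16) and (17) to $1_{z<t}\,g$, with cutoffs $a$ and $\beta$ equal to one on the lines in $K$. This gives $\|\mathcal G(\cdot,t)\|_{L^2(K)}\le C_K\|g\|_{\mathcal B}$, uniformly in $t$. The claim follows from

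$$
\mathcal X_\varepsilon(\Phi,g)=\Phi(\cdot,1)\,\mathcal G(\cdot,1)-\int_0^1\partial_z\Phi\ \mathcal G\,dz
$$

and the Cauchy–Schwarz inequality.

(ii) Put $s_\varepsilon(x)=x+\varepsilon(z-Z)e$. In $R$,

$$
\varepsilon v_0\cdot\nabla I^\varepsilon=-\varepsilon(\sigma I)^\varepsilon+\varepsilon^{1-H}v_{0,3}\,(\varepsilon e\cdot\nabla)(I\circ s_\varepsilon).
$$

Hence $b(-i\varepsilon\nabla)\,\varepsilon v_0\cdot\nabla(aI^\varepsilon)\to0$ in $L^2$ for $a\in C_c^\infty(R)$ and $b\in C_c(\mathbb R^3)$. Over $R$, the diagonal entry of $\mu$ belonging to $I$ is thus supported in the null set $\{\xi\cdot v_0=0\}$. Its density vanishes. Since $M\ge0$, so do the corresponding row and column. The same argument applies to $\tilde I$.

(iii) We first prove a bilinear formula. Let $g_1,g_2$ have differentials over $\mathcal I$. Let $\Phi_1,\Phi_2$ be compactly supported weights, with $\Phi_2$ supported over a compact subset of $\mathcal I$. We claim that

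$$
\big\langle\mathcal X_\varepsilon(\Phi_1,g_1),\mathcal X_\varepsilon(\Phi_2,g_2)\big\rangle\to2\pi\sum_{i,j}\int_{\eta\ne0}\Big(\int_{\ell_\xi}\Phi_1\Phi_2\,ds\Big)\,\dot g_1^{\,i}\,\dot g_2^{\,j}\,\frac{d\mu^{ij}}{|\eta|}. \tag{18}
$$

By (16) and monotone convergence, $|\eta|^{-1}$ is $\mu^{ii}$-integrable on $\{\eta\neq0\}$ over bounded sets of $x$. Together with (i), this makes both sides of (18) continuous in the weights, uniformly in $\varepsilon$. Every compactly supported weight can be approximated by smooth ones, and these by finite sums of products $a(x)\beta(\theta)$, with supports in a fixed compact set. We may therefore assume that $\Phi_k=a_k(x)\beta_k(\theta)$, with $a_2$ supported over $\mathcal I$.

With $b=b_{\beta_1\beta_2}$, formula (17) turns the left side of (18) into

$$
2\pi\big\langle b(-i\varepsilon\nabla)(a_1g_1)^\varepsilon,(a_2g_2)^\varepsilon\big\rangle+o(1).
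$$

Multiply $b$ by a continuous cutoff that vanishes for $|\eta|\le\delta/2$ and equals one for $|\eta|\ge\delta$. By (16), the error is $O(\delta^{1-2H})$. The new multiplier is allowed in (5). By (5), we may also localize $a_1$ near the support of $a_2$. There we replace $(a_kg_k)^\varepsilon$ by $a_k\dot g_k\cdot\mathbf g^\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (18).

Now let $Y_\varepsilon=r_\varepsilon(y+\theta)$ be as in the statement. By (i), it is bounded in $L^2_{loc}(\mathcal O)$. So $r_\varepsilon$ is locally bounded in $L^2$ on the open set of far endpoints of lines in $\mathcal O$.

Take $\Phi\in C_c^\infty(\mathcal O\times\mathcal I)$ and $g\in\mathcal B$. At a fixed endpoint $y_1=y+\theta$, we have $x'=y_1+(z-1)\theta$. On the support of $\Phi$, the shift in (4) is therefore a shift of $\theta$ of size $O(\varepsilon)$. Transferring this shift to $\Phi$ shows that

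$$
\int\mathcal X_\varepsilon(\Phi,g)(y_1-\theta,\theta)\,d\theta=O(\varepsilon^{1/2-H}),
$$

uniformly in $y_1$. Hence $\langle Y_\varepsilon,\mathcal X_\varepsilon(\Phi,g)\rangle\to0$. By (i), this extends to every weight with compact support in $\mathcal O\times\mathcal I$.

Finally, take $0\le\kappa\in C_c^\infty(\mathcal O\times\mathcal I)$, and pair $Y_\varepsilon$ with $\sum_k\mathcal X_\varepsilon(\kappa\Phi_k,g_k)$. We have just shown that the limit is zero. Evaluating it with (9) and (18) gives

$$
\sum_{i,j}\int_{\eta\ne0}\Big(\int_{\ell_\xi}\kappa\,\mathbf a^i\mathbf a^j\,ds\Big)\frac{d\mu^{ij}}{|\eta|}=0 .
$$

The absolutely continuous and singular parts of $\mu$ both contribute nonnegative amounts, so both contributions vanish. Let $\kappa$ run through an exhausting sequence. For a.e. $(x,\xi)$, we obtain $\mathbf a^TM\mathbf a=0$ for almost every relevant $\theta\in\ell_\xi$, and then for every such $\theta$ by continuity. Since $M\ge0$ and $\mathbf a$ is real, $M\mathbf a=0$. ∎

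*Proof of Lemma 3.3.* It suffices to show that if $\psi$ vanishes near a point $x_0$ of a ball compactly contained in $\Omega$, then it vanishes on that ball. After mollifying in $x$, we may assume that $\psi$ is smooth.

Take a plane through $x_0$, with complex coordinate $t$. Restrict $v$ to the directions $e^{i\vartheta}$ of this plane, and write $\psi=\sum_n\psi_n(t)e^{in\vartheta}$. Analyticity in direction gives $|\psi_n|\le Cr^{|n|}$ for some $r<1$. The same holds for every spatial derivative. Since $v\cdot\nabla=e^{i\vartheta}\partial+e^{-i\vartheta}\bar\partial$ and $q$ does not depend on $v$,

$$
\partial\psi_n+\bar\partial\psi_{n+2}=0,\qquad n\ge0 .
$$

Regard $\Psi=(\psi_n)_{n\ge0}$ as a function with values in the Banach space with norm $\sup_nr^{-n}|\psi_n|$. The shift $B:(\psi_n)\mapsto(\psi_{n+2})$ has norm at most $r^2<1$, and $(\partial+B\bar\partial)\Psi=0$.

The operator $\partial+B\bar\partial$ has the fundamental solution

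$$
\mathcal E(t)=\pi^{-1}(\bar t-Bt)^{-1}.
$$

For a scalar $B$ of modulus less than one, this follows from the Cauchy kernel by a linear change of variables. The operator identity follows by comparing power series in $B$.

For a cutoff $\chi$, we get $\chi\Psi=\mathcal E*[(\partial\chi+B\bar\partial\chi)\Psi]$. Since $\mathcal E$ is real-analytic away from zero, $\Psi$ is real-analytic. It therefore vanishes on the planar section of the ball. The negative modes vanish because $\psi$ is real. Every pair $(x,v)$ lies in some plane through $x_0$, which completes the proof. ∎

## B Texture of Gaussian fields

We prove Theorem 2.1. Consider two increments of $\zeta_j$, based at $x$ and $\tilde x$, over shifts of length at most $\varepsilon$, each divided by $\varepsilon^H$. By (6), their covariance satisfies

$$
|\Gamma_\varepsilon(x,\tilde x)|\le C\min\Big\{1,\big(\varepsilon/|x-\tilde x|\big)^{1-2H}\Big\}. \tag{19}
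$$

**Regularity.** Let $V_n=2^{2nH}\|\delta_{2^{-n}e_i}\zeta_j\|_\varrho^2$. The means of the $V_n$ are bounded. By Wick's formula and (19),

$$
\operatorname{Var}V_n\le C\,2^{-2n(1-2H)}\iint_{R\times R}\varrho(x)\varrho(\tilde x)\,|x-\tilde x|^{4H-2}\,dx\,d\tilde x .
$$

The integral is finite. Chebyshev's inequality and the Borel–Cantelli lemma give $\sup_nV_n<\infty$ almost surely.

Translations of bounded length are uniformly bounded on $L^2_\varrho$. Expanding the coordinates of $h$ in binary therefore gives $\|\delta_h\zeta_j\|_\varrho\le C(\zeta)|h|^H$ for all $|h|\le1$.

Links are bounded and Lipschitz, and plumes satisfy $\|\delta_h\sigma_{pl}\|_\varrho=O(|h|^{1/2})$. A line meets a sphere in at most two points. Assumptions 2.1(a), (b) follow.

**Local spectrum.** Fix $Z$ and $e$, and put $h(x)=(z-Z)e$. Let $a_1,a_2\in C_c(\mathbb R^3)$, and let $b$ be a Schwartz function with convolution kernel $k$. The left side of (5) for $\zeta^\varepsilon$ is

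$$
\iint k(w)\,(a_1\zeta_i^\varepsilon)(x-\varepsilon w)\,(a_2\zeta_j^\varepsilon)(x)\,dw\,dx . \tag{20}
$$

Its variance tends to zero by Wick's formula, (19) and dominated convergence. Its mean is zero when $i\ne j$. When $i=j$ and $x\in R$, (6) gives

$$
\mathbb E\,\zeta_j^\varepsilon(x-\varepsilon w)\,\zeta_j^\varepsilon(x)\to c_j\big(|w+h|^{2H}+|w-h|^{2H}-2|w|^{2H}\big).
$$

We have $|w|^{2H}=c_H\int(1-\cos w\cdot\xi)\,|\xi|^{-3-2H}d\xi$ with $c_H>0$. The limit above is therefore $\int e^{iw\cdot\xi}M_j(x,\xi)\,d\xi$, where

$$
M_j(x,\xi)=2c_jc_H\,\big(1-\cos(h(x)\cdot\xi)\big)\,|\xi|^{-3-2H}.
$$

This function is positive almost everywhere.

Thus (20) converges in probability to $\delta_{ij}\int_{R\times\mathbb R^3}a_1a_2b\,M_j$. Choose countable dense families of test functions. Along a diagonal subsequence, the convergence holds almost surely for all of them and for all the countably many pairs $(Z,e)$. The $L^2_{loc}$ bound on $\zeta^\varepsilon$ extends it to every test function in (5). Almost surely, then, $\zeta^\varepsilon$ has a semiclassical measure with density $\operatorname{diag}(M_1,M_2)$ over $R$.

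**Links and plumes.** Fix such a realization. By (15) and $H<1/2$, we have $\sigma_{pl}^\varepsilon\to0$ in $L^2_{loc}$. The continuity of $\zeta$ and the mean value theorem give

$$
(\sigma^\varepsilon,\sigma_s^\varepsilon)^T=D(x)\,\zeta^\varepsilon+o(1)\quad\text{in }L^2_{loc},\qquad D(x)=\partial_\zeta(\Lambda_a+\Lambda_s,\Lambda_s)(x,\zeta(x)).
$$

The matrix $D$ is continuous and invertible. The density in Definition 2.1 is therefore $D\operatorname{diag}(M_1,M_2)D^T$, which is invertible almost everywhere. The exceptional set of realizations does not depend on the link or the plume. ∎
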